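# Universal Multiplicative Updates for Nonnegative Einsum Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative updates are a standard way to fit nonnegative tensor models, but their guarantees have been tied to losses with special algebraic structure. Hood and Schein (2026) showed that three einsum calls give a monotone update for any tensor contraction when the loss is *decomposable*, and that limit points are then stationary. We replace decomposability by a scalar condition that is necessary and sufficient for monotonicity. We also construct a monotone three-einsum update, with stationary limit points, for every continuously differentiable loss. Among convex losses this is best possible. Finally, we make stationarity quantitative. For every model and a broad class of updates, including those in the experiments of Hood and Schein, the time to reach approximate stationarity is polylogarithmic in $1/\epsilon$, where $\epsilon$ is the floor imposed on the parameters.

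## 1 Introduction

Fitting a nonnegative tensor factorization involves two modeling choices. The contraction describes the latent structure, and the loss describes the noise. Multiplicative updates (Lee and Seung, 2000) are attractive for this task because they keep parameters nonnegative and decrease the loss without a line search.

The NNEinFact method of Hood and Schein (2026) leaves the first choice free: any model written as an einsum string is allowed. The second choice is still restricted. Their monotonicity result (Theorem 3.1) requires a convex-concave splitting of the loss that satisfies a functional identity, and some smooth convex losses have no such splitting. Their stationarity result (Theorem 4.3) is asymptotic and relies on a tiny floor $\epsilon$. The usual descent argument turns it into an iteration bound only at the price of a power of $1/\epsilon$.

**Contributions.** We keep the form of their update and strengthen both theorems.

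i. **An exact criterion.** An update that can move parameters in both directions is monotone on all einsum models if and only if it has a scalar *sandwich property* (Theorem 3.1).

ii. **Universality.** Every continuously differentiable loss has a monotone update whose limit points are stationary (Theorems 3.2 and 4.2). For convex losses, differentiability is also necessary (Corollary 3.3).

iii. **Finite-time stationarity.** Under growth conditions on the loss and the update, every fixed model reaches a $\delta$-stationary point in time polynomial in $1/\delta$ and $\log(1/\epsilon)$ (Theorem 4.4). For acyclic models and Lipschitz update weights, a weighted residual exceeds $\delta$ in only $O(\delta^{-4}\log^2(1/\epsilon))$ sweeps (Theorem 4.5).

## 2 Einsum Factorization and Update Rules

An einsum model with factors $\Theta^{(1)},\dots,\Theta^{(L)}$ has fitted values

$$\hat y_i=\sum_r z_{(i,r)},\qquad z_{(i,r)}=\prod_{\ell=1}^L\theta^{(\ell)}_{i_\ell,r_\ell}.$$

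Here $i$ is the observed multi-index, $r$ is the contracted one, and $(i_\ell,r_\ell)$ lists the indices carried by factor $\ell$. We call $j=(i,r)$ a *term* and write $i(j)=i$. The $n$ scalar parameters are denoted $\theta_p$, and $j\sim p$ means that $\theta_p$ occurs in $z_j$. Each term contains exactly one parameter from each factor.

**Example 1: acyclic models.** A model with $L\ge2$ is *acyclic* if its factors can be arranged in a tree so that the factors carrying any given index form a connected subtree. CP, Tucker and tensor-train are acyclic, as are the three custom models that Hood and Schein fit to real data.

**Example 2: cyclic models.** The tensor ring and the many-body model $i_1i_2,\,i_2i_3,\,i_1i_3\to i_1i_2i_3$ are not acyclic. Only Theorem 4.5 excludes them.

The data $x_i$ take values in a locally compact separable metric space $X$, such as an interval or $\mathbb N_0$. The loss $\mathcal L:X\times(0,\infty)\to\mathbb R$ is continuous in its second argument, and primes denote derivatives in that argument. For $\epsilon>0$ the problem is

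$$\min_{\Theta\ge\epsilon}\ F(\Theta)=\sum_i f_i(\hat y_i),\qquad f_i=\mathcal L(x_i,\cdot).$$

A point is *stationary* if $\partial_pF\ge0$ for all $p$, with equality whenever $\theta_p>\epsilon$.

**Missing data.** Sums over $i$ and $j$ run over the non-missing entries only. We assume that every parameter occurs in at least one of the remaining terms.

**Rules.** A *rule* consists of functions $a(x,y)\in\mathbb R$ and $b(x,y)>0$, together with a continuous, strictly increasing link $g:(0,\infty)\to\mathbb R$. Write $a_i=a(x_i,\cdot)$ and $b_i=b(x_i,\cdot)$, and let

$$A_p=\sum_i(\partial_p\hat y_i)\,a_i(\hat y_i),\qquad B_p=\sum_i(\partial_p\hat y_i)\,b_i(\hat y_i).$$

A *step* updates all parameters of one factor by

$$\theta_p\leftarrow\lambda_p\theta_p,\qquad \lambda_p=\max\{\epsilon/\theta_p,\ g^{-1}(A_p/B_p)\}.\tag{1}$$

This is the update of Hood and Schein. We set $g^{-1}(s)=0$ for $s\le g(0+)$, so the step is defined whenever all $A_p/B_p<g(\infty)$. Replacing $(g,a)$ by $(g+\kappa,a+\kappa b)$ does not affect (1), so we normalize $g(1)=1$. A *sweep* takes one step for each factor in turn, and $\Theta^t$ is the iterate after $t$ sweeps.

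## 3 Universal Multiplicative Updates

We call a rule a *descent rule* if (1), whenever defined, does not increase $F$. This must hold for every model, every data tensor, every $\epsilon>0$ and every $\Theta\ge\epsilon$. For a state $\omega=(x,y)$, put

$$D_\omega(\lambda)=\mathcal L(x,\lambda y)-\mathcal L(x,y),\qquad h_\omega(\lambda)=y\,[g(\lambda)b(\omega)-a(\omega)].$$

Let $J=\{\lambda>0:\inf a/b<g(\lambda)<\sup a/b\}$. The rule is *two-sided* if $1\in J$. Any other rule either never increases a parameter or never decreases one.

**Theorem 3.1.** *A two-sided rule is a descent rule if and only if there are a function $\mu:J\to\mathbb R$, with $\mu(\lambda)\le0$ for $\lambda\le1$, and convex functions $q_\omega:J\to\mathbb R$ satisfying the sandwich property*

$$D_\omega(\lambda)\ \le\ q_\omega(\lambda)\ \le\ \mu(\lambda)\,h_\omega(\lambda)\qquad\text{for all }\omega\text{ and all }\lambda\in J.\tag{2}$$

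*If no such functions exist, the rule increases the loss on an instance of the model $ir,r\to i$.*

All proofs are in Appendix A. For comparison, decomposability asks for a splitting $\mathcal L=\mathcal L^{\rm vex}+\mathcal L^{\rm cave}$ into differentiable convex and concave parts such that

$$\partial_y\mathcal L^{\rm vex}(x,\lambda y)+\partial_y\mathcal L^{\rm cave}(x,y)=c(\lambda)\,[g(\lambda)b(x,y)-a(x,y)].\tag{3}$$

Linearizing the concave part then gives a convex $q_\omega\ge D_\omega$ with $q_\omega(1)=0$ and $q_\omega'=c\,h_\omega$. Convexity implies $q_\omega(\lambda)\le(\lambda-1)q'_\omega(\lambda)$. So for $c>0$, decomposability is a special case of (2) with $\mu(\lambda)=(\lambda-1)c(\lambda)$.

Condition (2) involves only inequalities, and only on $J$. Adding the same positive function to $a$ and $b$ shrinks $J$, so a local bound on the loss can replace the global identity (3).

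To treat both constructions together, let $\mathcal L$ be differentiable in $y$. We call a rule with $g(\infty)=\infty$ a *surrogate rule* if, for some continuous $c>0$ with $c(1)=1$, each function

$$q_\omega(\lambda)=\int_1^\lambda c(u)h_\omega(u)\,du\tag{4}$$

is convex and at least $D_\omega$ on an interval $I$. Here either $I=(0,\infty)$, or $I=[\frac12,\frac32]$ and $a/b$ takes values in $g(I)$. The update is then always defined, and its multipliers lie in $I$. Tangency at $\lambda=1$ gives $b-a=\mathcal L'$. After normalization, all the rules listed by Hood and Schein are surrogate rules (Appendix B).

**Theorem 3.2.** *If $\mathcal L'$ exists and is continuous on $X\times(0,\infty)$, then $\mathcal L$ has a surrogate rule with continuous $a$ and $b$, and this rule is a descent rule. If $\mathcal L$ is $C^2$ in $y$, a surrogate rule is given by $g(\lambda)=\lambda$, $a=b-\mathcal L'$, and any positive $b$ with*

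$$b(x,y)\ \ge\ \max\Big\{2|\mathcal L'(x,y)|,\ \ y\max_{y/2\le u\le3y/2}\mathcal L''(x,u)\Big\}.\tag{5}$$

The theorem covers the $(\alpha,\beta)$-divergences with $\alpha=0$ and $\beta\ne1$, for which Hood and Schein found no decomposition. It also covers losses such as $e^y-xy$, which have none (Appendix B). Algorithm 1 shows that three einsum calls per step still suffice.

> **Algorithm 1: multiplicative updates for a $C^2$ loss**
>
> Choose a continuous $b>0$ satisfying (5). Repeat, for $\ell=1,\dots,L$:
> 1. Contract all factors to obtain $\hat y$.
> 2. Contract the tensor $b(x,\hat y)-\mathcal L'(x,\hat y)$ with all factors except $\Theta^{(\ell)}$ to obtain $A$.
> 3. Contract $b(x,\hat y)$ in the same way to obtain $B$.
> 4. Set $\Theta^{(\ell)}\leftarrow\max(\epsilon,\Theta^{(\ell)}\odot A/B)$.

Together, the two theorems determine which convex losses multiplicative updates can handle.

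**Corollary 3.3.** *Let $\mathcal L$ be jointly continuous and convex in $y$, and suppose that $\mathcal L(x,\cdot)$ is not monotone for some $x$. Then a two-sided descent rule exists if and only if $\mathcal L$ is differentiable in $y$.*

For example, $|x-y|^s$ has such a rule for every $s>1$ and has none for $s=1$.

## 4 Theoretical Guarantees

We first quantify the decrease. The estimate also holds when only part of a factor is updated, which the rate analysis will need.

**Lemma 4.1.** *For a surrogate rule, applying (1) to any subset $S$ of one factor decreases $F$ by at least*

$$\sum_{p\in S}\theta_pB_p\,\psi(\lambda_p),\qquad\text{where}\quad \psi(\lambda)=\int_1^\lambda c(u)\,[g(\lambda)-g(u)]\,du.$$

*The function $\psi$ is positive for $\lambda\neq1$. If $g'(1)$ exists and is positive, then $\psi(\lambda)$ is at least a positive constant times $\max\{1,g(\lambda)\}\min\{1,(\lambda-1)^2\}$ on $I$.*

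**Theorem 4.2.** *For a surrogate rule with $a$ and $b$ continuous in $y$, every limit point of $(\Theta^t)$ is stationary. If in addition $g'(1)>0$, the $f_i$ are real-analytic and the iterates are bounded, then $(\Theta^t)$ converges.*

Boundedness is automatic if each $f_i$ is bounded below and tends to infinity with $y$, because $\theta_p\epsilon^{L-1}\le\hat y_{i(j)}$ for $j\sim p$.

**Approximate stationarity.** We measure stationarity by the ratios that the algorithm computes. Let

$$r_p=\frac{A_p}{B_p}-1=-\frac{\partial_pF}{B_p},\qquad \rho_p=\begin{cases}|r_p|&\text{if }\theta_p>\epsilon,\\ \max\{r_p,0\}&\text{if }\theta_p=\epsilon.\end{cases}$$

A point is *$\delta$-stationary* if all $\rho_p\le\delta$. This test does not discount small parameters. A parameter near the floor that ought to grow fails it, although that parameter has almost no effect on $F$. For this reason, summing Lemma 4.1 gives only an iteration bound of the form $\epsilon^{-O(1)}\delta^{-2}$.

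We call a surrogate rule *tame* for the given data if $g'(1)$ exists and is positive, and the following hold for every $i$.

- The loss $f_i$ is $C^2$, the weights $a_i,b_i$ are continuous, and $f_i(y)\to\infty$ as $y\to\infty$.
- As $y\downarrow0$, either $f_i(y)\to\infty$, or else $a_i/b_i$ is bounded below and, for some $k>0$ and $d\ge0$ depending on $i$,

$$|a_i|+b_i\asymp y^{k-1}\log^d(1/y),\qquad y|f_i''|=O(|a_i|+b_i).\tag{6}$$

The unmodified $(\alpha,\beta)$ updates are tame for all nonnegative data whenever $\alpha>0$ and $\alpha+\beta>0$. This range includes least squares, the KL divergence and every setting in the experiments of Hood and Schein.

From now on $\epsilon\le1/e$ and $\Lambda=\log(1/\epsilon)$. Constants may depend on the model and its dimensions, the data, the loss, the rule and an upper bound $F_0$ on the initial loss. They do not otherwise depend on the initialization, and they do not depend on $\epsilon$ or $\delta$.

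Our argument slows the parameters down one at a time. Set $\lambda_p=1$ in steps that do not update $p$. A window of $W$ consecutive steps *freezes* a set $\mathcal H$ of parameters if $|\lambda_p-1|\le1/W$ for every $p\in\mathcal H$ at each of its steps.

**Lemma 4.3.** *For a tame rule there is a constant $K$ with the following property. If $W\ge2$ and $W'\ge K\Lambda^2W^3$, then every window of length $W'$ that freezes a proper subset of the parameters contains a window of length $W$ that freezes a strictly larger set.*

Every window freezes the empty set, so at most $n$ applications of the lemma freeze everything.

**Theorem 4.4.** *For every einsum model, every tame rule and every $\delta\in(0,1]$, some iterate $\Theta^t$ with*

$$t\le\Big(\frac{C\log(1/\epsilon)}{\delta}\Big)^{3^n}$$

*is $\delta$-stationary.*

The degree of this polynomial is very large. For acyclic models we obtain small absolute exponents, at the cost of weighting the residual. Let $p$ belong to factor $\ell$, and let $k$ be a neighbor of $\ell$ in the tree. Let $Z_{p,k}$ be the sum of the terms that agree with $p$ on the indices shared by factors $\ell$ and $k$, and put $w_p=\min_kZ_{p,k}$. In a CP model, $w_p$ is the total mass of the rank-one component containing $p$. It need not be small when $\theta_p$ is at the floor.

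**Theorem 4.5.** *Consider an acyclic model without missing data. Suppose that the rule is tame and that $a_i$, $b_i$ and $1/b_i$ are Lipschitz on each sublevel set of $f_i$. Then*

$$\sum_{t=1}^\infty\sum_p w_p(\Theta^t)\,\rho_p(\Theta^t)^4\le C\log^2(1/\epsilon).$$

*In particular, $\max_p w_p^{1/4}\rho_p\le\delta$ at all but $C\delta^{-4}\log^2(1/\epsilon)$ of these iterates.*

The usual KL and negative binomial updates meet these hypotheses for all count data.

**Regularization.** A $C^1$ penalty $R(\theta_p)$ can be viewed as an extra observation with fitted value $\theta_p$, whose datum is a new isolated point of $X$. Theorem 3.2 then supplies weights $\tilde a(\theta_p)$ and $\tilde b(\theta_p)$ to add to $A_p$ and $B_p$. The proof of Lemma 4.1 needs only that each fitted value is either a nonnegative linear function of the active factor or independent of it. Monotonicity and stationarity of limit points therefore hold for every loss in Theorem 3.2 combined with every separable $C^1$ penalty.

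## 5 Related Work

Jensen majorization for nonnegative matrix factorization goes back to Lee and Seung (2000), and we use it throughout. Févotte and Idier (2011) developed the convex-concave version for $\beta$-divergences. Cichocki et al. (2011) treated the $(\alpha,\beta)$ family, and Dhillon and Sra (2005) derived updates for Bregman divergences. Yang and Oja (2011) and Zhao and Tan (2018) cover losses built from finitely many powers and logarithms. Yılmaz et al. (2011) studied general contractions, for which Hood and Schein (2026) proved the theorems closest to ours. These works derive updates for particular families of losses. We know of no earlier converse for updates of the form (1), and no earlier construction for all continuously differentiable losses. The device of limiting step sizes is not new; see Cichocki et al. (2011) and Lyu (2020).

The floor was proposed by Gillis and Glineur (2008). Takahashi et al. (2018) give general conditions under which floored matrix updates have stationary limit points. Leplat (2026) proves convergence of the iterates of a joint majorization scheme for CP and Tucker models using the Kurdyka–Łojasiewicz property. Given Lemma 4.1, our Theorem 4.2 follows these established arguments.

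Complexity bounds for block methods, such as those of Lyu (2020), depend on a gradient Lipschitz constant over the feasible set. For the KL divergence that constant is a power of $1/\epsilon$. Theorems 4.4 and 4.5 avoid this dependence. The proof of Theorem 4.5 combines the Markov property of junction trees (Lauritzen, 1996) with a discrete form of the integration by parts behind the Gagliardo–Nirenberg inequality (Nirenberg, 1959). The necessity proof in Theorem 3.1 is a duality argument of Farkas type.

## 6 Discussion and Conclusion

Multiplicative updates need no algebraic structure in the loss. Continuous differentiability is enough, and the sandwich property identifies exactly which two-sided updates are monotone.

Our results are theoretical, and we report no experiments. The weights in (5) are conservative, so an existing update may well be faster when one is available. Theorem 4.4 describes the dependence on $\epsilon$ for a fixed model and is not a practical iteration count. We do not know whether its degree can be made independent of the model, or whether the exponents in Theorem 4.5 are optimal.

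## Appendix A. Proofs of Theoretical Results

For $p$ in the active factor, let $\pi_{ip}=\theta_p\partial_p\hat y_i/\hat y_i$. For each $i$ these weights are nonnegative and sum to one, and a step multiplies $\hat y_i$ by $\sum_p\pi_{ip}\lambda_p$. A subscript $i$ on $D$, $h$ or $q$ refers to the state $(x_i,\hat y_i)$. Then

$$\sum_i\pi_{ip}h_i(\lambda)=\theta_p\,[g(\lambda)B_p-A_p].\tag{7}$$

By (1), the slack $\nu_p=g(\lambda_p)B_p-A_p$ satisfies

$$\nu_p\ge0,\qquad\text{and}\qquad\nu_p>0\ \Longrightarrow\ \lambda_p=\epsilon/\theta_p\le1.\tag{8}$$

### Proof of Theorem 3.1

**Sufficiency.** Suppose first that each $A_p/B_p$ lies strictly between $\inf a/b$ and $\sup a/b$. By (8), $g(\lambda_p)$ lies between $A_p/B_p$ and $1$, so $\lambda_p\in J$. By (2), Jensen's inequality, (7) and (8), the change in loss is

$$\sum_iD_i\Big(\sum_p\pi_{ip}\lambda_p\Big)\le\sum_{i,p}\pi_{ip}q_i(\lambda_p)\le\sum_p\mu(\lambda_p)\theta_p\nu_p\le0.$$

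This calculation is valid for arbitrary probability vectors $\pi_{i\cdot}$ and positively weighted observations, with $A_p$ and $B_p$ defined through the weighted form of (7).

In the general case, add two fictitious observations of weight $\tau$, with uniform $\pi_{i\cdot}$ and different values of $a/b$. For small $\tau>0$, the ratios lie strictly between the extremes and remain below $g(\infty)$, so the calculation applies. Let $\tau\downarrow0$ and use the continuity of $g^{-1}$ and $D_i$.

**Necessity: realizing a configuration.** Assume that the rule never increases the loss on the model $ir,r\to i$. Let $E$ be the space of finitely supported real functions on $J$. Let $\mathcal C\subset E$ be the cone of nonnegative functions supported in $(0,1]$. For a finitely supported probability $\pi$ on $J$, write $\bar\pi$ for its mean and $\pi h_\omega\in E$ for the pointwise product. We claim that every finite family $(\tau_k,\omega_k,\pi_k)$ with $\tau_k>0$ satisfies

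$$\sum_k\tau_k\,\pi_kh_{\omega_k}\in\mathcal C\quad\Longrightarrow\quad\sum_k\tau_kD_{\omega_k}(\bar\pi_k)\le0.\tag{9}$$

List the union of the supports as $\lambda_1,\dots,\lambda_R$. Write $\pi_{kr}=\pi_k(\lambda_r)$ and $\omega_k=(x_k,y_k)$. Holding the $\lambda_r$ fixed, define

$$\tilde\lambda_r(\tau,\pi)=\max\left\{\min(1,\lambda_r),\ g^{-1}\!\left(\frac{\sum_k\tau_k\pi_{kr}y_k\,a(\omega_k)}{\sum_k\tau_k\pi_{kr}y_k\,b(\omega_k)}\right)\right\}.$$

The hypothesis of (9) says that the ratio is at most $g(\lambda_r)$, with equality if $\lambda_r>1$. Hence $\tilde\lambda_r=\lambda_r$ at the given $(\tau,\pi)$, and $\tilde\lambda_r$ is defined and continuous nearby.

Take nearby positive rational weights $\tau'_k$ and nearby strictly positive probability vectors $\pi'_k$. Consider the model $\hat y_k=\sum_rU_{kr}\theta_r$ with data $x_k$ and

$$\theta_r=\frac{\epsilon}{\min(1,\lambda_r)},\qquad U_{kr}=\frac{y_k\pi'_{kr}}{\theta_r},$$

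where row $k$ is repeated a number of times proportional to $\tau'_k$. For small $\epsilon$, all parameters are at least $\epsilon$. The fitted values are $y_k$, and the step on $\theta$ has multipliers $\tilde\lambda_r(\tau',\pi')$. Descent gives

$$\sum_k\tau'_kD_{\omega_k}\Big(\sum_r\pi'_{kr}\tilde\lambda_r(\tau',\pi')\Big)\le0.$$

Letting $(\tau',\pi')\to(\tau,\pi)$ proves (9).

**Necessity: constructing the certificate.** For $e\in E$, define

$$\Psi(e)=\sup\Big\{\sum_k\tau_kD_{\omega_k}(\bar\pi_k)\ :\ \sum_k\tau_k\,\pi_kh_{\omega_k}\in e+\mathcal C\Big\},$$

where the empty family is allowed. For each $\lambda\in J$, the value $h_\omega(\lambda)$ takes both signs as $\omega$ varies. Point masses therefore give a feasible family for every $e$, so $\Psi>-\infty$. The function $\Psi$ is superadditive and positively homogeneous, and $\Psi(0)=0$ by (9). Thus $\Psi(e)+\Psi(-e)\le0$, and $\Psi$ is finite.

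The Hahn–Banach theorem, applied to the sublinear function $-\Psi$, gives a linear functional $e\mapsto\sum_\lambda\mu(\lambda)e(\lambda)$ that dominates $\Psi$. For $\lambda\le1$, the empty family is feasible for $e=-\mathbf 1_{\{\lambda\}}$, so $\mu(\lambda)\le0$. Taking $e=\pi h_\omega$ gives

$$D_\omega(\bar\pi)\le\sum_\lambda\pi(\lambda)\mu(\lambda)h_\omega(\lambda).$$

Let $q_\omega(u)$ be the infimum of the right side over all $\pi$ with mean $u$. Then $q_\omega\ge D_\omega$. Point masses show that $q_\omega\le\mu h_\omega$, and mixtures show that $q_\omega$ is convex. ∎

### Proof of Lemma 4.1

Use multiplier $1$ outside $S$, and recall that $q_i(1)=0$. By Jensen's inequality, (4) and (7), the loss changes by at most

$$\sum_{p\in S}\theta_p\int_1^{\lambda_p}c(u)[g(u)B_p-A_p]\,du=\sum_{p\in S}\theta_p\Big[-B_p\psi(\lambda_p)+\nu_p\int_1^{\lambda_p}c(u)\,du\Big].$$

The terms containing $\nu_p$ are nonpositive by (8).

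Since $g$ is strictly increasing, $\psi$ is positive away from $1$ and increases as $\lambda$ moves away from $1$. If $g'(1)>0$, then $\psi(\lambda)\sim g'(1)(\lambda-1)^2/2$ as $\lambda\to1$. These facts give the lower bound for $\lambda\le2$. For $\lambda\ge2$,

$$\psi(\lambda)\ge[g(\lambda)-g(\tfrac32)]\int_1^{3/2}c\ \ge\ g(\lambda)\Big(1-\frac{g(3/2)}{g(2)}\Big)\int_1^{3/2}c.\qquad∎$$

### Proof of Theorem 3.2

Take $I=[\frac12,\frac32]$, $c=1$ and $a=b-\mathcal L'$. Then

$$h_\omega(\lambda)=y\,[\mathcal L'(x,y)+b(\omega)(g(\lambda)-1)],\qquad D'_\omega(\lambda)=y\,\mathcal L'(x,\lambda y).$$

Since $h_\omega$ is increasing, (4) is convex. It majorizes $D_\omega$ on $I$ if $(\lambda-1)(h_\omega-D_\omega')\ge0$ there. We must arrange this inequality and the inclusion $a/b\in g(I)$. Descent then follows from Lemma 4.1.

**The $C^2$ case.** Let $g(\lambda)=\lambda$. By (5), $|a/b-1|\le\frac12$. The function $h_\omega-D'_\omega$ vanishes at $1$ and has derivative $y[b-y\mathcal L''(x,\lambda y)]\ge0$ on $I$.

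**The $C^1$ case.** Choose compact sets $\Omega_1,\Omega_2,\dots$ whose interiors cover $X\times(0,\infty)$. For $u\ge0$, define

$$\varpi_k(u)=\max\big\{|\mathcal L'(x,\lambda y)-\mathcal L'(x,y)|:(x,y)\in\Omega_k,\ |\lambda-1|\le\min(u,\tfrac12)\big\},$$

$$\varpi(u)=u+\sum_{k\ge1}\frac{\varpi_k(u)}{2^k(1+\varpi_k(1/2))}.$$

The series converges uniformly. So $\varpi$ is continuous, strictly increasing and unbounded, and $\varpi(0)=0$. The inequality

$$|\mathcal L'(x,\lambda y)-\mathcal L'(x,y)|\le M\,\varpi(|\lambda-1|)\qquad(\lambda\in I)$$

holds on $\Omega_k$ with the constant $M=2^k(1+\varpi_k(1/2))$. A partition of unity combines these constants into a continuous $M(x,y)>0$ for which it holds everywhere. Set

$$g(\lambda)=1+\operatorname{sgn}(\lambda-1)\,\varpi(|\lambda-1|),\qquad b=M+\frac{|\mathcal L'|}{\varpi(1/2)}.$$

The bound $b\ge M$ gives the sign condition. The bound $|a/b-1|\le\varpi(1/2)$ gives $a/b\in g(I)$. ∎

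### Proof of Corollary 3.3

If $\mathcal L$ is differentiable in $y$, then by convexity $\mathcal L'$ is both an infimum and a supremum of jointly continuous difference quotients. It is therefore jointly continuous, and Theorem 3.2 applies. The resulting rule is two-sided because $\mathcal L'$ takes both signs.

Conversely, take a two-sided descent rule, and let $\mu$ be as in (2). Choose states $\omega_\pm$ with $\pm h_{\omega_\pm}(1)>0$, and let $s_\pm$ be subgradients of $D_{\omega_\pm}$ at $1$. For $\lambda$ near $1$, (2) gives

$$\frac{s_+(\lambda-1)}{h_{\omega_+}(\lambda)}\le\mu(\lambda)\le\frac{s_-(\lambda-1)}{h_{\omega_-}(\lambda)}.$$

Both outer functions vanish at $1$ and are differentiable there. They are ordered on both sides of $1$, so they have the same derivative $\kappa$. Hence $\mu(\lambda)=\kappa(\lambda-1)+o(|\lambda-1|)$. For every $\omega$, (2) now gives

$$D_\omega(\lambda)\le\kappa h_\omega(1)(\lambda-1)+o(|\lambda-1|).$$

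Since $D_\omega$ is convex and $D_\omega(1)=0$, it is differentiable at $1$. ∎

### Proof of Theorem 4.2

The sweep map $T$ is continuous on $[\epsilon,\infty)^n$. If $\bar\Theta$ is a limit point, then $F(\Theta^t)\downarrow F(\bar\Theta)$, so $F(T\bar\Theta)=F(\bar\Theta)$. By Lemma 4.1, every multiplier in the sweep from $\bar\Theta$ equals $1$. Thus $\partial_pF(\bar\Theta)=B_p-A_p=\nu_p$, and (8) is the stationarity condition.

For convergence we use Theorem 2.9 of Attouch et al. (2013). Let $\Phi$ be a proper lower semicontinuous function with the Kurdyka–Łojasiewicz property, continuous on its closed domain. The theorem implies that a bounded sequence converges if, for some $C$ and all $t$,

$$\|\Theta^{t+1}-\Theta^t\|^2\le C\,[\Phi(\Theta^t)-\Phi(\Theta^{t+1})],\qquad \operatorname{dist}(0,\partial\Phi(\Theta^{t+1}))\le C\|\Theta^{t+1}-\Theta^t\|.$$

Let $\Phi=F$ on $[\epsilon,\infty)^n$ and $\Phi=+\infty$ elsewhere. This function is subanalytic and continuous on its closed domain, so it has the required property (Bolte et al., 2007, Theorem 3.1).

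Along a bounded run, $\theta_p$, $B_p$ and $\lambda_p$ stay in compact subsets of $(0,\infty)$. Lemma 4.1 then gives the first inequality. Just before $p$ is updated,

$$\partial_pF=B_p(1-g(\lambda_p))+\nu_p.\tag{10}$$

Since $\nabla F$ is locally Lipschitz, $\|\nabla F(\Theta^{t+1})-\nu\|\le C\|\Theta^{t+1}-\Theta^t\|$. By (8), $-\nu$ is normal to the feasible set at $\Theta^{t+1}$. This gives the second inequality. ∎

### Estimates for tame rules

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants of the kind specified in Section 4.

Under (6), $|f_i'|\le|a_i|+b_i$ is integrable at $0$, so $f_i$ extends continuously to $0$. Every $f_i$ is therefore bounded below. It follows that $F\le F_0$ forces $\hat y_i\le\bar y$ for a constant $\bar y$. If $f_i(0+)=\infty$, it also forces $\hat y_i\ge\underline y$ for a constant $\underline y>0$.

When $f_i(0+)=\infty$, replace $f_i$ on $[0,\underline y]$ by its second-order Taylor polynomial at $\underline y$, and set $m_i=1$. This does not change the loss or its gradient at any point whose original loss is at most $F_0$. Otherwise set $m_i(y)=y^{k-1}\log^d(e+1/y)$.

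At all fitted values that occur, $m_i\asymp|a_i|+b_i$. There is also a $\gamma>0$ such that, for $0<y\le y'\le\bar y$,

$$|f_i'(y)|+y|f_i''(y)|\lesssim m_i(y),\qquad \Big(\frac{y'}{y}\Big)^{\gamma}\lesssim\frac{y'm_i(y')}{y\,m_i(y)}\lesssim\Big(\frac{y'}{y}\Big)^{C}.\tag{11}$$

Let $N_p=\sum_{j\sim p}z_j\,m_{i(j)}(\hat y_{i(j)})$. Because $a_i/b_i$ is bounded below,

$$\theta_pB_p\lesssim N_p\lesssim\theta_p(A_p+CB_p).\tag{12}$$

Since $A_p\le g(\lambda_p)B_p$, Lemma 4.1 shows that updating a subset $S$ gives

$$\text{decrease in }F\ \gtrsim\ \sum_{p\in S}N_p\min\{1,(\lambda_p-1)^2\}.\tag{13}$$

Finally, let $E_i(u,v)=f_i(u)-f_i(u+v)$ for $u\ge0$, $v>0$ and $u+v\le\bar y$. Then

$$|E_i|+u|\partial_uE_i|+v|\partial_vE_i|\lesssim v\,m_i(u+v),\tag{14}$$

where the middle term is omitted if $u=0$. The bound on the third term is immediate from (11). If $v\le u$, the other two follow from the mean value theorem, since $m_i\asymp m_i(u+v)$ on $[u,u+v]$. If $v>u$, put $y=u+v<2v$. Then (11) gives $\int_0^ym_i\lesssim y\,m_i(y)$ and $u\,m_i(u)\lesssim y\,m_i(y)$, which bound the first two terms.

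### Proof of Lemma 4.3

In this proof $t$ counts steps, and step $t$ leads from time $t$ to time $t+1$. Let the given window freeze $\mathcal H$.

**A potential for the remaining parameters.** Call a term *free* if it contains a parameter outside $\mathcal H$. Write $\hat y_i=u_i+v_i$, where $v_i$ is the sum of the free terms. Define

$$Z=\sum_iv_i\,m_i(\hat y_i),\qquad P=\sum_i[f_i(u_i)-f_i(u_i+v_i)].$$

Thus $P$ is the reduction in loss due to the free terms, and $Z$ measures their size. There is at least one free term, and every term is at least $\epsilon^L$. By (11) and (14),

$$\zeta\le Z\lesssim1,\qquad|P|\lesssim Z,\qquad\text{where }\zeta=e^{-C\Lambda}.\tag{15}$$

Carry out a step of the window in two stages. First apply the multipliers of the parameters outside $\mathcal H$. This leaves every $u_i$ unchanged, so $P$ increases by exactly the decrease in $F$, and (13) applies. Then apply the multipliers in $\mathcal H$. Each $u_i$ and $v_i$ is multiplied by a number within $1/W'$ of $1$. By (11) and (14), this changes $P$ by at most $CZ_{t+1}/W'$. Therefore

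$$P_{t+1}-P_t\ \ge\ C^{-1}\sum_{p\notin\mathcal H}N_p^t\min\{1,(\lambda^t_p-1)^2\}-\frac{CZ_{t+1}}{W'}.\tag{16}$$

**Epochs.** Starting at the beginning of the window, divide time into consecutive epochs as follows. Given the start $t_0$ of an epoch, set $\tau=t_0$. As long as some $t\in(\tau,\tau+W]$ has $Z_t>2Z_\tau$, move $\tau$ to the first such $t$. By (15), this stops after $O(\Lambda)$ moves. The epoch is then $[t_0,\tau+W]$. It has length $O(\Lambda W)$, and $Z_t\le2Z_\tau$ throughout it.

Consider an epoch inside the window. Choose a free term $j$ that maximizes $z_jm_{i(j)}(\hat y_{i(j)})$ at time $\tau$, and put $i=i(j)$. The number of terms is a constant, so

$$z_j^\tau\,m_i(\hat y_i^\tau)\gtrsim Z_\tau,\qquad z_j^\tau\gtrsim v_i^\tau.\tag{17}$$

Suppose that every parameter of $j$ satisfies $|\lambda_p-1|\le1/W$ at steps $\tau,\dots,\tau+W-1$. Then these steps freeze a set strictly larger than $\mathcal H$, and we are done. Otherwise we say that the epoch *fails*.

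**A failed epoch increases the potential.** Let $t$ be the first of these steps at which a parameter $p$ of $j$ has $|\lambda_p^t-1|>1/W$. Necessarily $p\notin\mathcal H$. Between times $\tau$ and $t$, both $z_j$ and $u_i$ are multiplied by numbers in $[\frac14,3]$. By (17),

$$\hat y_i^t\ge u_i^t+z_j^t\gtrsim\hat y_i^\tau.$$

For the reverse bound there are two cases. If $v_i^t\le u_i^t$, then $\hat y_i^t\le6\hat y_i^\tau$. If $v_i^t>u_i^t$, then

$$\hat y_i^t\,m_i(\hat y_i^t)\le2Z_t\le4Z_\tau\lesssim\hat y_i^\tau\,m_i(\hat y_i^\tau),$$

and (11) gives $\hat y_i^t\lesssim\hat y_i^\tau$. Hence $m_i(\hat y_i^t)\asymp m_i(\hat y_i^\tau)$, and

$$N_p^t\ge z_j^t\,m_i(\hat y_i^t)\gtrsim Z_\tau.$$

Now sum (16) over the epoch. Once $K$ is large, $P$ increases by at least

$$\frac{Z_\tau}{CW^2}-\frac{C\Lambda WZ_\tau}{W'}\ \ge\ \frac{Z_\tau}{2CW^2}.$$

**Counting failures.** At both ends of the epoch, $|P|+\zeta\lesssim Z_\tau$. The derivative of $\operatorname{arsinh}(P/\zeta)$ with respect to $P$ is $(P^2+\zeta^2)^{-1/2}$. So a failed epoch raises $\operatorname{arsinh}(P/\zeta)$ by at least a constant times $W^{-2}$. By (15), this quantity stays in an interval of length $O(\Lambda)$.

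At most $O(\Lambda W^2)$ consecutive epochs in the window can therefore fail. That many epochs, and one more, occupy $O(\Lambda^2W^3)$ steps. For large $K$ they all lie inside the window, so one of them does not fail. ∎

### Proof of Theorem 4.4

Let $W_0=\lceil C_0/\delta\rceil$ for a large constant $C_0\ge2L$. Put $\kappa=\lceil K\Lambda^2\rceil^{1/2}$ and $W_{k+1}=\kappa^2W_k^3$. Then $\kappa W_{k+1}=(\kappa W_k)^3$, so $W_n\le(C\Lambda/\delta)^{3^n}$.

The first $W_n$ steps freeze the empty set. At most $n$ applications of Lemma 4.3 give a window of length at least $W_0$ that freezes all parameters. This window contains a full sweep in which every $|\lambda_p-1|\le\eta:=1/W_0$.

Let $G_p=\theta_p\partial_pF=\sum_{j\sim p}z_jf'_{i(j)}(\hat y_{i(j)})$. By (8), (10) and (12), just before $p$ is updated in this sweep,

$$G_p\ge-C\eta N_p,\qquad\text{and}\qquad G_p\le C\eta N_p\ \text{ unless the new value of }\theta_p\text{ is }\epsilon.$$

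During the rest of the sweep, each $z_j$ and $\hat y_i$ changes by a factor $1+O(\eta)$. By (11), $G_p$ changes by $O(\eta N_p)$ and $N_p$ changes by a bounded factor. The two inequalities thus hold at the end of the sweep with a larger $C$.

At that point, if $\rho_p\ne0$, then (12) gives

$$|G_p|\lesssim\eta N_p\lesssim\eta\,(\theta_pB_p+|G_p|).$$

For large $C_0$ this yields $\rho_p=|G_p|/(\theta_pB_p)\le\delta$. ∎

### Proof of Theorem 4.5

Along the run, the hypotheses make $a_i$, $b_i$ and $1/b_i$ bounded. So $r_p$ and $\lambda_p$ are bounded, and $N_p\asymp\sum_{j\sim p}z_j$. For one step $z\to z^+$,

$$\|\sqrt{z^+}-\sqrt z\|_2^2=\sum_p(\sqrt{\lambda_p}-1)^2\sum_{j\sim p}z_j.$$

By (13), this is at most a constant times the decrease in $F$. Let $H_t$ be the sum of the lengths $\|\sqrt{z^+}-\sqrt z\|_2$ over the steps of sweeps $t$ and $t+1$. Then $\sum_tH_t^2\lesssim1$.

**The ratio varies slowly.** Fix $p$ in factor $\ell$, and write $\sigma=\sqrt{w_p}$ and $r=r_p$. Take two points of the run, mark the second by tildes, and let $H=\|\sqrt z-\sqrt{\tilde z}\|_2$. We claim that

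$$|\sigma-\tilde\sigma|\le H,\qquad\max(\sigma,\tilde\sigma)\,|r-\tilde r|\lesssim H.\tag{18}$$

The first inequality holds because $\sigma$ is a minimum of norms of subvectors of $\sqrt z$.

For the second, draw a term $j$ with probability proportional to $z_j$. Deleting $\ell$ from the tree leaves one branch for each neighbor $k$. Each index not carried by $\ell$ occurs in exactly one branch. Any index of $\ell$ that occurs in branch $k$ is shared with factor $k$. Conditionally on $j\sim p$, the remaining indices of different branches are therefore independent. Those of branch $k$ have the same law as when we condition only on the indices shared by $\ell$ and $k$.

Let $\xi$ be the restriction of $\sqrt z$ to the terms counted in $Z_{p,k}$. The law of branch $k$ is a marginal of $\xi^2/\|\xi\|_2^2$, where the square is entrywise. We have

$$\left\|\frac{\xi^2}{\|\xi\|_2^2}-\frac{\tilde\xi^2}{\|\tilde\xi\|_2^2}\right\|_1\le2\left\|\frac{\xi}{\|\xi\|_2}-\frac{\tilde\xi}{\|\tilde\xi\|_2}\right\|_2\le\frac{4H}{\max(\sigma,\tilde\sigma)}.$$

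The two conditional laws given $j\sim p$ thus differ by at most $4LH/\max(\sigma,\tilde\sigma)$ in $\ell_1$. Now $1+r$ is the ratio of the conditional means of $a_i(\hat y_i)$ and $b_i(\hat y_i)$. These values are bounded and change by $O(H)$, the denominator is bounded below, and $\sigma$ is bounded above. This proves (18).

Write $\Delta=|r-\tilde r|$. Since $r$ and $\tilde r$ are bounded,

$$|\tilde r^3-r^3|\lesssim r^2\Delta+\Delta^2,\qquad|\tilde r|^3\lesssim r^2+\Delta.$$

By (18), $\sigma\Delta\lesssim H$ and $|\tilde\sigma^2-\sigma^2|\le2\sigma H+H^2$. Combining these bounds gives

$$|\tilde\sigma^2\tilde r^3-\sigma^2r^3|\lesssim\sigma r^2H+H^2.\tag{19}$$

**Summation by parts.** Let $\sigma_t$, $r_t$ and $\phi_t=\log(\theta_p/\epsilon)$ be the values just before $p$ is updated in sweep $t$. Since $\theta_p\epsilon^{L-1}\le\bar y$, we have $0\le\phi_t\lesssim\Lambda$. Let $\chi_t=1$ if $\phi_{t+1}>0$, and $\chi_t=0$ otherwise.

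By (1), $r_t(\phi_{t+1}-\phi_t)\ge0$. If $\chi_t=1$, then $\phi_{t+1}-\phi_t=\log g^{-1}(1+r_t)$. Its modulus is $\gtrsim|r_t|$, because $g$ is increasing and differentiable at $1$ and $r_t$ is bounded. Put $\beta_t=\sigma_t^2r_t^3$ and $S_T=\sum_{t=1}^T\chi_t\sigma_t^2r_t^4$. Then

$$S_T\lesssim\sum_{t=1}^T\beta_t(\phi_{t+1}-\phi_t)=\beta_{T+1}\phi_{T+1}-\beta_1\phi_1-\sum_{t=1}^T\phi_{t+1}(\beta_{t+1}-\beta_t).$$

Using $\phi_{t+1}\lesssim\Lambda\chi_t$, (19) and the Cauchy–Schwarz inequality,

$$S_T\lesssim\Lambda\Big(1+\sum_{t\le T}\chi_t\sigma_tr_t^2H_t+\sum_tH_t^2\Big)\lesssim\Lambda\big(1+\sqrt{S_T}\big).$$

Hence $S_T\lesssim\Lambda^2$, uniformly in $T$.

Finally, let $\tilde\sigma$ and $\tilde r$ be the values at the end of sweep $t$. If $\chi_t=0$, then $r_t\le0$ and $\theta_p$ ends the sweep at the floor. In either case $\rho_p(\Theta^t)\le\chi_t|r_t|+|\tilde r-r_t|$. By (18),

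$$w_p(\Theta^t)\,\rho_p(\Theta^t)^4\lesssim\chi_t\sigma_t^2r_t^4+H_t^2.$$

Summing over $t$ and $p$ completes the proof. ∎

## Appendix B. Algorithmic Details

**The $(\alpha,\beta)$-divergence with $\alpha\ne0$.** For $\alpha>0$, the update of Hood and Schein has the normalized form

$$a=\frac{x^\alpha y^{\beta-1}}{\alpha},\qquad b=\frac{y^{\alpha+\beta-1}}{\alpha},\qquad c(\lambda)=\lambda^{k_1-1},\qquad g(\lambda)=\lambda^{k_2-k_1},$$

where $k_1=\min(\beta,1)$ and $k_2=\max(\alpha+\beta,1)$. For $\alpha<0$, exchange the roles of the two powers and divide by $|\alpha|$. These rules satisfy (3), so they are surrogate rules with $I=(0,\infty)$.

Suppose that $\alpha>0$ and $\alpha+\beta>0$. The loss then tends to infinity with $y$. If $x=0$, (6) holds with $k=\alpha+\beta$ and $d=0$. If $x>0$ and $\beta>0$, it holds with $k=\beta$ and $d=0$. If $x>0$ and $\beta\le0$, the loss tends to infinity at $0$. The rule is therefore tame.

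**Other decomposable losses.** The KL rule has $a=x/y$ and $b=1$. The negative binomial rule with dispersion $\phi$ has $a=x/y$ and $b=(\phi+x)/(\phi+y)$. Both have $g(\lambda)=\lambda$ and satisfy the hypotheses of Theorem 4.5, because sublevel sets stay away from $0$ when $x>0$, and $a=0$ when $x=0$.

The reverse KL and Jensen–Shannon rules have $g(\lambda)=1+\log\lambda$ and constant $b$. They are tame with $k=1$ and $d\in\{0,1\}$. The Bernoulli and binomial rules are surrogate rules, but their losses need not tend to infinity with $y$. Theorem 4.2 applies to them, while Theorem 4.4 in general does not.

**The case $\alpha=0$.** Here $x>0$ and

$$\mathcal L'=y^{\beta-1}\log(y/x),\qquad \mathcal L''=y^{\beta-2}[1+(\beta-1)\log(y/x)].$$

For every real $\beta$, condition (5) holds with

$$b=2^{|\beta-2|}\,(2+|\beta-1|)\,y^{\beta-1}\big(1+|\log(y/x)|\big).$$

This rule is tame for $\beta\ge0$. When $\beta>0$, (6) holds with $k=\beta$ and $d=1$. When $\beta=0$, the loss tends to infinity at both ends.

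**General $C^2$ losses.** Suppose that $f_i$ tends to infinity with $y$, and that it either tends to infinity at $0$ or is $C^2$ up to $0$. Taking $b$ to be one plus the right side of (5) gives a tame rule. In the second case, (6) holds with $k=1$ and $d=0$.

**Losses that are not decomposable.** Suppose that (3) holds for a fixed $x$, and put $U(s)=\partial_y\mathcal L^{\rm vex}(x,e^s)$. This function is continuous, because a differentiable convex function is $C^1$. By (3), all its translates lie in the span of $1$, $c(e^s)$ and $c(e^s)g(e^s)$. A continuous function on $\mathbb R$ whose translates span a finite-dimensional space is an exponential polynomial (Anselone and Korevaar, 1964). Since $\partial_y\mathcal L^{\rm cave}$ is nonincreasing, it follows that $\mathcal L'(x,y)\le Cy^C$ for $y\ge1$.

Consequently, neither the log-link Poisson loss $e^y-xy$ nor the LINEX loss $e^{y-x}-(y-x)-1$ is decomposable. Both have tame rules by the preceding paragraph, so Theorems 4.2 and 4.4 apply to them.
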